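\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\act}{\mathit{Act}}
\newcommand{\rate}{\mathbf{R}}
\newcommand{\trans}{\mathbf{P}}
\newcommand{\sched}{\mathcal{S}}
\newcommand{\prob}{\mathit{Pr}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title{A Short Proof of Finite Optimal Control for Time-Bounded Reachability in Continuous-Time Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Rabe and Schewe. In a finite turn-based continuous-time Markov game without cycles of instantaneous transitions, both players have optimal strategies for time-bounded reachability that are deterministic, depend only on the current location and time, and switch finitely often. These strategies are optimal against all measurable randomised history-dependent opponents. Earlier proofs select a locally optimal strategy by comparing analytic functions. Ours needs only Rolle's theorem and elementary linear algebra for this step, and it treats decision processes, games, and instantaneous transitions at once. For rational rates and probabilities, a counting version of the argument bounds the number of switching points by $2^{\mathrm{poly}(s)}(1+T)$, where $s$ is the size of the game and $T$ is the time bound.
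\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,loc/.style={circle,draw,minimum size=7mm}]
\node[loc] (1) at (0,0) {$l_1$};
\node[loc] (2) at (2,1.3) {$l_2$};
\node[loc,double] (3) at (4,0) {$l_3$};
\draw[->] (-0.9,0) -- (1);
\draw[->] (1) -- node[below] {$a,\,1$} (3);
\draw[->] (1) -- node[above left] {$b,\,3$} (2);
\draw[->] (2) -- node[above right] {$a,\,3$} (3);
\end{tikzpicture}
\caption{A variant of an example from \cite{RS}. Edges carry an action and a rate, and $l_3$ is the goal. In $l_1$, the fast detour $b$ is optimal until the remaining time drops to $\frac12\ln\frac32$. From then on, the slow direct action $a$ is optimal.}
\label{fig:example}
\end{figure}

Continuous-time Markov decision processes (CTMDPs) model systems in which a controller influences the rates of random events \cite{Bellman,Puterman}. When some of the choices belong to an adversary, one obtains continuous-time Markov games (CTMGs) \cite{Brazdil,RS}. A basic question for both models is \emph{time-bounded reachability}: with which probability can a goal region be reached before a deadline, and how should one play to achieve it?

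The answer depends on what the players may observe and when they may act \cite{Baier,Neuhaeusser}. We consider players who see the full history and the clock, and who may revise a decision while they wait for the next event. As Figure~\ref{fig:example} shows, they do need the clock. The theorem we reprove says that they need little else: the time before the deadline splits into finitely many intervals, and in each of them it suffices to fix one action per location. This structure is used both in approximation algorithms \cite{Fearnley} and in a conditional decision procedure \cite{Majumdar}.

The differential equations for the optimal value go back to Bellman \cite{Bellman}. For CTMDPs, Miller \cite{Miller} proved that finitely many switches suffice. He selects a locally optimal policy by optimising the successive derivatives of the value lexicographically (see also \cite[Sect.~2]{Majumdar}). Rabe and Schewe \cite{RS} proved the theorem for games, including games with \emph{discrete} locations, which are left in zero time. They first construct a measurable optimal scheduler. They then compare positional schedulers near each point in time by the identity theorem for holomorphic functions, and find a best one by strategy improvement. A reduction handles discrete locations, and a second improvement argument handles the second player.

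The same finiteness phenomenon is known in the theory of hybrid systems as the absence of Zeno behaviour. Sussmann \cite{Sussmann} treats piecewise analytic vector fields, Camlibel, Pang, and Shen \cite{CPS} treat conewise linear systems by lexicographic inequalities, and Khan and Barton \cite{KB} treat right-hand sides built from analytic functions and absolute values. Wu \cite{Wu} compares a trajectory with the analytic flow of a single cell of a polytope decomposition. These works, too, rest on the analyticity of the individual modes.

\paragraph{\bf Contributions.}
We prove the theorem of Rabe and Schewe \cite[Theorem~7]{RS} in its full generality, that is, for finite turn-based games without cycles of discrete locations and against all measurable opponents. The proof consists of two lemmas. The first is the usual martingale verification argument \cite{Davis}. The second is a non-Zeno statement of the kind found in \cite{CPS,KB}, and our contribution is its proof.

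That proof adapts the textbook use of Rolle's theorem to show that a non-zero solution of a scalar linear differential equation has isolated zeros. It involves no power series, matrix exponentials, lexicographic orders, or strategy improvement. In fact, it does not mention strategies, and so the second player and the discrete locations require no additional argument. We know of no earlier proof of the theorem that does without analytic functions.

As a by-product, we bound the number of switching points. The bound is linear in the time bound and, for rational data, singly exponential in the size of the game.

\paragraph{\bf Structure of the Paper.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:optimal} identifies the optimal actions, and Section~\ref{sec:finite} shows that they change only finitely often. Section~\ref{sec:games} combines the two facts into the theorem. Section~\ref{sec:variances} covers variations of the setting and states the bound on the switching points. The appendix proves this bound and is not needed for anything else.

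\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{RS}. A \emph{continuous-time Markov game} has
\begin{itemize}
\item a finite set $L$ of locations, each either \emph{continuous} ($L_c$) or \emph{discrete} ($L_d$), and each owned either by the \emph{reachability} player ($L_r$) or by the \emph{safety} player ($L_s$);
\item a finite non-empty set $\act(l)$ of enabled actions for each $l\in L$;
\item rates $\rate(l,a,l')\geq 0$ for $l\in L_c$, $a\in\act(l)$, and $l'\in L$;
\item a probability distribution $\trans(l,a,\cdot)$ on $L$ for $l\in L_d$ and $a\in\act(l)$; and
\item a goal region $G\subseteq L$ and an initial distribution $\nu$ on $L$.
\end{itemize}
As in \cite{RS}, no transition leaves $G$, and the transitions between discrete locations form no cycle. To have one notation for both kinds of locations, we put $\rate(l,a,l')=\trans(l,a,l')$ for $l\in L_d$. A CTMDP is a game in which all locations are continuous and have the same owner. We fix a time bound $T\geq0$.

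\paragraph{\bf Paths.}
A \emph{timed path} is a finite sequence
\[
\pi=l_0\xrightarrow{a_0,t_0}l_1\xrightarrow{a_1,t_1}\cdots\xrightarrow{a_{j-1},t_{j-1}}l_j
\qquad\text{with } 0\leq t_0\leq\dots\leq t_{j-1}\leq T .
\]
Its last location is \emph{entered} at time $t_{j-1}$, or at time $0$ if $j=0$.

\paragraph{\bf Schedulers and Strategies.}
A \emph{scheduler} $\sched$ is a Borel measurable map that assigns to a path $\pi$ and a time $u\in[0,T]$ a distribution $(\sched_a(\pi,u))_a$ over the actions enabled in the last location of $\pi$. Its restrictions to the paths ending in $L_r$ and in $L_s$ are the \emph{strategies} $\sigma_r$ and $\sigma_s$ of the two players, and we write $\sched=(\sigma_r,\sigma_s)$.

A scheduler or strategy is \emph{deterministic} if it never randomises, and \emph{timed positional} if it depends only on $u$ and the last location of $\pi$. It is \emph{cylindrical} if $[0,T]$ has a finite partition $[0,\theta_0],(\theta_0,\theta_1],\dots,(\theta_{k-1},\theta_k]$ such that its decisions depend on times only through the intervals that contain them.

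\paragraph{\bf Probability Space.}
Let the path so far be $\pi$, with last location $l$ entered at time $t$. If $l$ is discrete, the next transition is $\xrightarrow{a,t}l'$ with probability $\sched_a(\pi,t)\,\rate(l,a,l')$. If $l$ is continuous, put
\[
\lambda(u)=\sum_{a,l'}\sched_a(\pi,u)\,\rate(l,a,l')
\qquad\text{and}\qquad
p(u)=\exp\Big(-\int_t^u\lambda\Big).
\]
The next transition is then $\xrightarrow{a,u}l'$ with density $p(u)\,\sched_a(\pi,u)\,\rate(l,a,l')$ for $u\in[t,T]$. With the remaining probability $p(T)$, the play ends in $l$.%
\footnote{Randomisation thus mixes rates, as in the differential equations of \cite[App.~B.1]{RS}. That paper defines measurable schedulers as limits of cylindrical ones. Section~\ref{sec:games} covers this definition as well.}
These kernels define the distribution of the play.

\paragraph{\bf Time-Bounded Reachability Probability.}
Let $\Lambda$ bound the total rates of all actions. Each visit to a continuous location ends the play with conditional probability at least $e^{-\Lambda T}$, and at most $|L_d|$ discrete locations occur in a row. Hence the play is almost surely finite and ends in a continuous location. It visits $G$ if and only if it ends in $G$. We write $\prob_\sched(l)$ for the probability of this event when the play starts in $l$. The reachability player maximises $\sum_l\nu(l)\prob_\sched(l)$, and the safety player minimises it.

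\section{Optimal Scheduling}\label{sec:optimal}

A player should choose an action under which the value of the game changes most favourably. We first turn this rule into equations, and then check that it is sound.

Call a function $\R^n\to\R$ \emph{piecewise linear} if it is Lipschitz continuous and there is a finite set of linear forms, its \emph{pieces}, such that it agrees with one of them at every point. Linear combinations, maxima, and minima of finitely many piecewise linear functions are again piecewise linear.

Let $\opt$ stand for $\max$ at locations in $L_r$ and for $\min$ at locations in $L_s$. We extend a vector $x\in\R^{L_c}$ of values to a vector $\hat x\in\R^L$ by
\[
\hat x_l=x_l\quad(l\in L_c),\qquad
\hat x_l=\opt_{a\in\act(l)}\sum_{l'\in L}\trans(l,a,l')\,\hat x_{l'}\quad(l\in L_d).
\]
This recursion is well founded because the discrete locations form no cycle. For $l\in L$ and $a\in\act(l)$, define the \emph{gain} of $a$, the optimal gain, and their difference:
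\[
g_{l,a}(x)=\sum_{l'\in L}\rate(l,a,l')\,(\hat x_{l'}-\hat x_l),\qquad
g_l=\opt_{a\in\act(l)}g_{l,a},\qquad
\Delta_{l,a}=g_{l,a}-g_l .
\]
All these functions of $x$ are piecewise linear. By construction, $g_l=0$ for $l\in L_d$, and
\begin{equation}\label{eq:sign}
\Delta_{l,a}\leq0\quad\text{for }l\in L_r,\qquad\qquad
\Delta_{l,a}\geq0\quad\text{for }l\in L_s .
\end{equation}

Bellman's equations for the game are
\begin{equation}\label{eq:bellman}
-\dot v_l(t)=g_l(v(t)),\qquad v_l(T)=\mathbf 1_G(l)\qquad(l\in L_c).
\end{equation}
Their right-hand side is globally Lipschitz. By the Picard--Lindel\"of theorem, they have a unique continuously differentiable solution $v\colon[0,T]\to\R^{L_c}$. Let $f(\cdot,t)\in\R^L$ be the extension of $v(t)$ to all locations.

We call $a$ \emph{optimal in $l$ at time $t$} if $\Delta_{l,a}(v(t))=0$. Every location has an optimal action at every time.

\begin{lemma}\label{lem:verify}
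If the safety player uses only optimal actions in a scheduler $\sched$, then $\prob_\sched(l_0)\leq f(l_0,0)$ for all $l_0\in L$. If the reachability player uses only optimal actions, then $\prob_\sched(l_0)\geq f(l_0,0)$ for all $l_0\in L$.
\end{lemma}

\begin{proof}
If the play has at least $j$ transitions and the first $j$ of them lead to a location $l$ entered at time $t$, put $X_j=f(l,t)$. If it has fewer and ends in $l$, put $X_j=f(l,T)=\mathbf 1_G(l)$. The $X_j$ are uniformly bounded, $X_0=f(l_0,0)$, and $X_j$ is almost surely eventually equal to the indicator of reaching $G$. Hence $\E X_j\to\prob_\sched(l_0)$.

For plays with fewer than $j$ transitions, $X_{j+1}=X_j$. Otherwise, condition on the path $\pi$ formed by the first $j$ transitions, with last location $l$ entered at time $t$. If $l$ is discrete, then $g_l=0$ gives
\[
\E[X_{j+1}-X_j\mid\pi]=\sum_a\sched_a(\pi,t)\,\Delta_{l,a}(v(t)).
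\]
If $l$ is continuous, then $\E[X_{j+1}-X_j\mid\pi]$ equals
\[
p(T)f(l,T)-f(l,t)+\int_t^Tp(u)\sum_{a,l'}\sched_a(\pi,u)\,\rate(l,a,l')\,f(l',u)\,du .
\]
The function $p$ is absolutely continuous, with $p(t)=1$ and $\dot p=-\lambda p$ almost everywhere. So the first two terms equal $\int_t^Tp(u)\big(\dot f(l,u)-\lambda(u)f(l,u)\big)\,du$, and \eqref{eq:bellman} yields
\[
\E[X_{j+1}-X_j\mid\pi]=\int_t^Tp(u)\sum_a\sched_a(\pi,u)\,\Delta_{l,a}(v(u))\,du .
\]

If the safety player uses only optimal actions, both expressions vanish for $l\in L_s$, and by \eqref{eq:sign} they are non-positive for $l\in L_r$. Thus $\E X_j$ is non-increasing, which proves the first claim. The second is symmetric.
\qed
\end{proof}

\section{Finite Optimal Control}\label{sec:finite}

It remains to exclude that an action becomes optimal and ceases to be optimal infinitely often. The model for our argument is a solution $y$ of a linear equation $\ddot y=\alpha\dot y+\beta y$ whose zeros accumulate at $0$. By Rolle's theorem, the zeros of $\dot y$ accumulate there too. So $y(0)=\dot y(0)=0$, and $y$ vanishes identically.

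We apply this reasoning simultaneously to \emph{all} linear forms whose zeros along the trajectory accumulate at a given time. They satisfy a closed system of differential inequalities and start at zero, so they stay at zero.

\begin{lemma}\label{lem:rolle}
Let $\varphi\colon\R^n\to\R$ and the components of $F\colon\R^n\to\R^n$ be piecewise linear, and let $v\colon[0,T]\to\R^n$ solve $\dot v=F(v)$. Then the set $Z=\{t\in[0,T]\mid\varphi(v(t))=0\}$ has only finitely many boundary points.
\end{lemma}

\begin{proof}
Otherwise the boundary points accumulate somewhere. After shifting time and, if necessary, reversing it (which replaces $F$ by $-F$), we may assume that they accumulate at $0$ from the right.

Call a piecewise linear function $\psi$ \emph{recurrent} if $\psi(v(t))=0$ for arbitrarily small $t>0$. Since $Z$ is closed, $\varphi$ is recurrent. Let $U$ be the span of the recurrent \emph{linear} forms, choose a basis $c_1,\dots,c_k$ of $U$ among them, and put
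\[
N(t)=\max_i|c_i(v(t))|
\]
(with $N=0$ if $k=0$). By continuity, $c_i(v(0))=0$ for all $i$.

\smallskip\noindent
\emph{Step 1. For every recurrent $\psi$ there are $K,\varepsilon>0$ such that $|\psi(v(t))|\leq KN(t)$ for all $t\in(0,\varepsilon)$.}

Include $0$ among the pieces of $\psi$. The difference of a piece in $U$ and a piece outside $U$ lies outside $U$, so it is not recurrent. Hence there is an $\varepsilon>0$ such that no two such pieces agree at $v(t)$ for any $t\in(0,\varepsilon)$.

Consider the times in $(0,\varepsilon)$ at which $\psi$ agrees along $v$ with a piece in $U$, and those at which it agrees with a piece outside $U$. These two sets are relatively closed and disjoint, and they cover $(0,\varepsilon)$. The first is non-empty, because it contains the zeros of $\psi\circ v$. By connectedness, it is all of $(0,\varepsilon)$. Expanding the finitely many pieces in $U$ in the basis $c_1,\dots,c_k$ gives the bound.

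\smallskip\noindent
\emph{Step 2. $N$ vanishes near $0$.}

The derivative of $c_i\circ v$ is $c_i\circ F\circ v$. By Rolle's theorem, the piecewise linear function $c_i\circ F$ is therefore recurrent. Step~1 provides $K$ and $\varepsilon$ such that
\[
\Big|\frac{d}{dt}\,c_i(v(t))\Big|\leq KN(t)\qquad\text{for all $i$ and all }t\in(0,\varepsilon),
\]
and we may shrink $\varepsilon$ so that $K\varepsilon<1$. Since $c_i(v(0))=0$, the maximum $\mu$ of $N$ on $[0,\varepsilon]$ satisfies $\mu\leq K\varepsilon\mu$. So $\mu=0$.

\smallskip
By Step~1 for $\psi=\varphi$, the set $Z$ now contains an interval $(0,\varepsilon')$. This interval contains no boundary point of $Z$, a contradiction.
\qed
\end{proof}

\section{Continuous-Time Markov Games}\label{sec:games}

Neither lemma restricts the number of players or the kinds of locations, so we obtain the general theorem directly.

\begin{theorem}[Rabe and Schewe]\label{thm:main}
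For every continuous-time Markov game as in Section~\ref{sec:prelim} and every time bound $T$, there are times $0=\theta_0<\dots<\theta_k=T$ and deterministic timed-positional strategies $\sigma_r^*$ and $\sigma_s^*$ whose decision in each location is constant on each interval $(\theta_{i-1},\theta_i]$, such that
\[
\prob_{(\sigma_r,\sigma_s^*)}(l)\;\leq\;\prob_{(\sigma_r^*,\sigma_s^*)}(l)=f(l,0)\;\leq\;\prob_{(\sigma_r^*,\sigma_s)}(l)
\]
for all locations $l$ and all measurable, randomised, history-dependent strategies $\sigma_r$ and $\sigma_s$. In particular, $\sigma_r^*$ and $\sigma_s^*$ are cylindrical, and they are co-optimal for every initial distribution.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rolle} with $F=-(g_l)_{l\in L_c}$ to each of the functions $\Delta_{l,a}$, and cut $[0,T]$ at the finitely many boundary points so obtained. On each resulting open interval $(\theta_{i-1},\theta_i)$, an action is optimal in a given location either always or never. For each location, choose an action that is optimal on this interval. By continuity, it is also optimal at $\theta_i$. At time $0$, choose any optimal actions. Both players now use only optimal actions, and Lemma~\ref{lem:verify} gives the claim.
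\qed
\end{proof}

The theorem also holds if, as in \cite{RS}, measurable schedulers are defined as limits of cylindrical ones. There, the distance between two schedulers is the probability that they act differently, and the reachability probability is extended by continuity. Suppose that $(\sigma_r,\sigma_s^*)$ is such a limit. In each approximating scheduler, overwrite the decisions in $L_s$ by those of $\sigma_s^*$. This keeps the scheduler cylindrical and only removes disagreements with the limit. The left inequality holds for every member of the new sequence, and hence for its limit. The right inequality is symmetric.

Taking $L=L_r$ or $L=L_s$ gives the single-player results of \cite{RS}.

\begin{corollary}
Every finite CTMDP, and every single-player game as in Section~\ref{sec:prelim}, has a cylindrical deterministic timed-positional scheduler that maximises time-bounded reachability among all measurable schedulers, and one that minimises it.
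\end{corollary}

\section{Variances}\label{sec:variances}

We close with two variations of the setting and a quantitative form of the theorem.

\paragraph{Early Scheduling.}
An \emph{early} scheduler commits to an action when it enters a location. We use the translation from \cite[App.~D]{RS}. Make each continuous location $l$ discrete, and let each $a\in\act(l)$ lead surely to a new continuous location $(l,a)$. This location has a single action with rates $\rate(l,a,\cdot)$, and it is a goal if $l$ is one. No cycle of discrete locations arises, and the strategies of the new game correspond to the early strategies of the old one. By Theorem~\ref{thm:main}, there are co-optimal deterministic early strategies that depend only on the location entered and on the interval, from a finite partition, in which it is entered.

\paragraph{Being in the Goal at Time $T$.}
We used that $G$ is absorbing only to identify visiting $G$ with ending in $G$. For arbitrary $G$, the same proof gives Theorem~\ref{thm:main} for the objective of ending in $G$.

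\paragraph{The Number of Switching Points.}
Uniform bounds on the number of switchings of piecewise analytic and piecewise affine systems are due to Sussmann \cite{Sussmann} and Shen \cite{Shen}. For our games, a bound can be read off the proof of Lemma~\ref{lem:rolle} by replacing `arbitrarily small zeros' with `many zeros in a short interval'.

\begin{theorem}\label{thm:count}
For every game as in Section~\ref{sec:prelim} there is a constant $\Gamma$ such that, for every $T$, Theorem~\ref{thm:main} holds with $k\leq\Gamma\cdot(1+T)$. If the rates and probabilities are rational, then $\log\Gamma$ is bounded by a fixed polynomial in the length of the binary encoding of the game.
\end{theorem}

The proof is given in Appendix~\ref{app:count}.

\appendix
\section{Counting the Switching Points}\label{app:count}

We prove Theorem~\ref{thm:count}. Let $n=|L_c|$, $m=\prod_{l}|\act(l)|$, and $F=-(g_l)_{l\in L_c}$. Fix one of the functions $\varphi=\Delta_{l,a}$, and let $Z$ be the zero set of $\varphi\circ v$.

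\paragraph{\bf Pieces.}
Let $D$ be one of the $m$ ways to choose an action in every location. Replacing every $\opt$ by the choice of $D$ turns $F$ into a matrix $A_D$ and $\varphi$ into a linear form $b_D$. At each point $x$, some $D$ attains all optima, and then $F(x)=A_Dx$ and $\varphi(x)=b_D(x)$. We therefore take $0$ and the $b_D$ as the pieces of $\varphi$. For a linear form $c$, we take $0$ and the $cA_D$ as the pieces of $c\circ F$.

Define increasing sequences of finite sets of linear forms by $\mathcal C_0=\emptyset$ and
\[
\mathcal P_j=\{0\}\cup\{b_D\}_D\cup\{cA_D\mid c\in\mathcal C_j\}_D,\qquad
\mathcal C_{j+1}=\{c-c'\mid c,c'\in\mathcal P_j\}.
\]
Choose $K\geq1$ such that, whenever a member of $\mathcal P_n$ is a linear combination of linearly independent members of $\mathcal C_n$, the absolute values of the coefficients sum to at most $K$. This constant does not depend on $T$.

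\paragraph{\bf Short Intervals.}
Fix an interval $J\subseteq[0,T]$ of length at most $1/(2K)$. A \emph{block} is a closed subinterval of $J$ with a boundary point of $Z$ in its interior. Call $(j,M)$ \emph{feasible} if there are linearly independent $c_1,\dots,c_j\in\mathcal C_j$ and $M$ pairwise disjoint blocks, each of which contains a zero of every $c_i\circ v$.

\begin{lemma}\label{lem:count}
Let $M\geq1$. If $(j,\,2(j+1)m^2M)$ is feasible, then $j<n$ and $(j+1,M)$ is feasible.
\end{lemma}

\begin{proof}
Let $U$ be the span of $c_1,\dots,c_j$, so that $j\leq n$, and let $N(t)=\max_i|c_i(v(t))|$. Group the blocks into consecutive pairs, and replace each pair by its convex hull. This leaves $(j+1)m^2M$ disjoint blocks. In each of them, all $j+1$ functions $\varphi,c_1\circ F,\dots,c_j\circ F$ have a zero along $v$: the first by the definition of a block, and the others by Rolle's theorem.

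Call a linear form a \emph{candidate} if it is the difference of two pieces of one of these functions, one in $U$ and one outside $U$. Candidates lie in $\mathcal C_{j+1}\setminus U$. There are at most $(j+1)m^2$ of them, because each function has at most $m+1$ pieces and $(m+1)^2/4\leq m^2$.

Suppose that no candidate has a zero along $v$ in one of the new blocks. By the connectedness argument in Step~1 of Lemma~\ref{lem:rolle}, all $j+1$ functions are then bounded along $v$ by $KN$ in absolute value on this block. Each $c_i\circ v$ has a zero in the block, so the maximum $\mu$ of $N$ on the block satisfies $\mu\leq K\mu/(2K)$. Hence $N$, and with it $\varphi\circ v$, vanishes on the block. This contradicts the definition of a block.

So every new block contains a zero of some candidate. In particular, a candidate exists, and thus $j<n$. By the pigeonhole principle, one candidate has zeros in $M$ of the new blocks, and we take it as $c_{j+1}$.
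\qed
\end{proof}

Put $M_0=(n+1)!\,(2m^2)^{n+1}$. If the interior of $J$ contained $M_0$ boundary points of $Z$, then $(0,M_0)$ would be feasible, and applying Lemma~\ref{lem:count} for $j=0,\dots,n$ would give $n<n$. Splitting $[0,T]$ into at most $1+2KT$ short intervals, we find that $Z$ has at most $M_0(1+2KT)$ boundary points in $(0,T]$. Summing over all pairs $(l,a)$ proves the first claim of the theorem.

\paragraph{\bf The Constant.}
Let $q$ be the least common denominator of all rates and probabilities, and let $\Lambda\geq1$ bound the total rates. Since the discrete locations form no cycle, the entries of $A_D$ and $b_D$ are integer multiples of $q^{-|L|}$. The form $b_D$ and the rows of $A_D$ have $\ell_1$-norm at most $4\Lambda$. By induction, the entries of all members of $\mathcal P_n\cup\mathcal C_n$ are integer multiples of $q^{-(n+1)|L|}$ of absolute value at most $(8\Lambda)^{n+1}$. Clearing denominators gives integers of absolute value at most $H=(8\Lambda q^{|L|})^{n+1}$, and Cramer's rule shows that $K=n\cdot n!\,H^n$ suffices. Both $\log K$ and $\log M_0$ are polynomially bounded in the length of the encoding, which proves the second claim.
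\qed

\end{document}
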